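\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\tr}{tr}

\title{Query Relevance and Privacy under Submodular Information Measures:\\
From $\sqrt n$ to $n^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A targeted subset should cover its queries, carry little information unrelated to them, and reveal little about private data. Greedy maximization of Submodular Mutual Information (SMI) addresses the first goal. The other two ask for a set of prescribed size that \emph{minimizes} a submodular function. For general submodular functions on $n$ instances, the best possible ratio for that task is $\widetilde\Theta(\sqrt n)$. We show that the property behind the greedy guarantee also breaks this barrier. If the SMI of a monotone submodular function is itself submodular, then value queries suffice to reach the ratio $O(n^{1/4+\varepsilon})$ in polynomial time. The exponent is optimal under the Hypergraph Dense versus Random conjecture. It was previously attained only for explicitly given set systems. If the SMI merely has submodularity ratio $\gamma$, as it does for the regularized log-determinant, the ratio is $O(n^{1/4+\varepsilon}/\gamma)$. We also obtain simultaneous guarantees on relevance, coverage and privacy for the selected subset.
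\end{abstract}

\section{Introduction}
\label{sec:intro}

Targeted subset selection starts from a large pool $V$ and a small set $Q$ of exemplars, and returns $B$ instances that resemble the exemplars. A widely used method maximizes the Submodular Mutual Information $I_F(A;Q)=F(A)+F(Q)-F(A\cup Q)$ of a submodular function $F$~\cite{ikba,prism}. Beck, Pham and Iyer~\cite{bpi} asked what can be guaranteed about the \emph{query relevance} and \emph{query coverage} of the result. For four similarity-based functions, they bounded both in terms of the objective value. They left open the log-determinant, the conditional gain $H_F(A\mid Q)=F(A\cup Q)-F(Q)$, and the combination of relevance and coverage with \emph{privacy irrelevance} to a private set $P$.

We study how good a subset an efficient algorithm can select, for a general information measure. The information in $A$ splits into two parts:
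\[
F(A)=I_F(A;Q)+H_F(A\mid Q).
\]
The first term says how much of the query is covered, and greedy selection nearly maximizes it whenever SMI is submodular. The second term is the information that the query does not explain, and we use it to measure irrelevance. Maximizing SMI gives no control over it: an instance that covers slightly more of $Q$ is preferred however much unrelated information it carries. The same holds for the leakage $I_F(A;P)$. Controlling either quantity requires approximating
\begin{equation}\label{eq:problem}
\min\{f(A): A\subseteq V,\ |A|=B\},\qquad f=H_F(\cdot\mid Q)\ \text{ or }\ f=I_F(\cdot\,;P).
\end{equation}

Let $n=|V|$. For monotone submodular $f$ given by a value oracle, Svitkina and Fleischer~\cite{sf} showed that the best ratio for~\eqref{eq:problem} is $\sqrt n$ up to logarithms; see also~\cite{ghim}. Iyer and Bilmes~\cite{ib} found the same barrier when a submodular objective is maximized under a submodular cost. Better ratios are known when $f$ is the coverage function of an explicit set system. Problem~\eqref{eq:problem} is then Minimum $k$-Union, for which Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{cdm} gave an $O(n^{1/4+\varepsilon})$-approximation and matching conditional hardness. With a coverage requirement in place of $|A|=B$ it is Red-Blue Set Cover, for which Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{cmv} gave $\widetilde O(n^{1/3})$. Both algorithms guess, count and delete elements of the underlying universe. A general information measure has no such elements. To our knowledge, nothing better than $\widetilde O(\sqrt n)$ was known for the class of functions whose SMI is submodular.

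We prove that this entire class has the exponent $1/4$. More generally, the parameter $\gamma$ that gives greedy selection its factor $1-e^{-\gamma}$ for coverage also gives the ratio $n^{1/4+\varepsilon}/\gamma$ for~\eqref{eq:problem}. The algorithm is built from information measures. It retrieves instances by their conditional mutual information with a query, given a random private set, and then reuses the retrieved sets as queries.

\section{Submodular Mutual Information}
\label{sec:smi}

Throughout, $f$ and $F$ are monotone and submodular and vanish on $\emptyset$. We write $f(A\mid R)=f(A\cup R)-f(R)$ and omit braces around single instances. The conditional mutual information is
\[
I_f(A;W\mid R)=f(A\mid R)-f(A\mid R\cup W)=f(W\mid R)-f(W\mid R\cup A).
\]
It is nonnegative, and it is monotone in $A$ and in $W$. We drop $R$ when it is empty. We say that $f$ has \emph{SMI ratio} $\gamma\in(0,1]$ if
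\begin{equation}\label{eq:ratio}
\gamma\, I_f(A;W\mid R)\le\sum_{a\in A}I_f(a;W\mid R)\qquad\text{for all pairwise disjoint }A,W,R.
\end{equation}
For such sets, $I_f(A;W\mid R)=I_f(A\cup R;W)-I_f(R;W)$. So~\eqref{eq:ratio} says that every SMI objective $I_f(\cdot\,;W)$ has submodularity ratio at least $\gamma$ in the sense of Das and Kempe~\cite{dk}. The case $\gamma=1$ holds exactly when SMI is submodular for every query. These are the second-order supermodular functions of~\cite{kmz}, as shown in~\cite{ikba,gl}.

\begin{table}[h]
\centering
\caption{Costs to which our results apply. FLVMI, FLQMI, GCMI and COM are the functions studied in~\cite{bpi}, here evaluated against a private set $P$. Similarities satisfy $s_{ij}\in[0,1]$, the parameters $\eta,\lambda$ are positive, and the pool is disjoint from $Q$ and $P$.}
\label{tab:costs}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c}
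\hline
\textbf{Name} & $f(A)$ & \textbf{SMI ratio}\\
\hline\hline
Conditional gain & $H_F(A\mid Q)$, where $F$ has SMI ratio $\gamma$ & $\gamma$\\
Log-determinant gain & $\log\det \Sigma_{A\cup Q}-\log\det \Sigma_Q$, where $\Sigma=\mathrm{Id}+(s_{ij})/\lambda$ & $\lambda/(1+\lambda)$\\
FLVMI & $\sum_{i}\min(\max_{j\in A}s_{ij},\,\eta\max_{j\in P}s_{ij})$ & $1$\\
FLQMI & $\sum_{i\in P}\max_{j\in A}s_{ij}+\eta\sum_{i\in A}\max_{j\in P}s_{ij}$ & $1$\\
GCMI & $2\lambda\sum_{i\in A}\sum_{j\in P}s_{ij}$ & $1$\\
COM & $\eta\sum_{i\in A}\psi(\sum_{j\in P}s_{ij})+\sum_{i\in P}\psi(\sum_{j\in A}s_{ij})$ & $1$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:inst}
The costs in Table~\ref{tab:costs} have the stated SMI ratios. For the log-determinant we assume that $(s_{ij})$ is positive semidefinite. For COM we assume that $\psi$ is increasing and concave, $\psi(0)=0$, and $\psi'$ is convex, as for $\sqrt x$ and $\log(1+x)$. Nonnegative combinations of functions with SMI ratio $\gamma$ have SMI ratio $\gamma$.
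\end{proposition}

By the last statement, one cost can charge for irrelevance and leakage together.

In~\cite{bpi}, relevance is the number $\chi$ of selected instances in the targeted class, and coverage is $\delta^Q_{\rm avg}(A)=\frac1{|Q|}\sum_{i\in Q}\max_{j\in A}s_{ij}$. The conditional gain controls $\chi$ in their setting. For facility location, $H_F(A\mid Q)=\sum_{i\in V}(\max_{j\in A}s_{ij}-\max_{j\in Q}s_{ij})_+$. Suppose that $s_{ii}=1$ and that untargeted instances have similarity at most $\beta_1<1$ to $Q$. Each selected untargeted instance then contributes at least $1-\beta_1$, so $\chi\ge B-H_F(A\mid Q)/(1-\beta_1)$.

\section{Takeaways and Main Results}
\label{sec:takeaways}

Our algorithms receive $\gamma$ and a value oracle for $f$. They are randomized and succeed with probability at least $1-2^{-n}$. They need no separation between targeted and untargeted data.

\begin{enumerate}
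\item Every function with submodular SMI admits the ratio $O(n^{1/4+\varepsilon})$ for~\eqref{eq:problem}. So does the log-determinant with fixed regularization (Theorem~\ref{thm:main}).
\item The exponent $1/4$ is conditionally optimal, already for facility location. Unconditionally, the ratio must grow almost linearly in $1/\gamma$ until it reaches $\sqrt n$ (Theorem~\ref{thm:lower}).
\item When $|Q|\le n^{1/4}$, the same ratio is compatible with nearly optimal relevance scores and no loss in query coverage, using $|Q|$ extra instances (Corollary~\ref{cor:three}).
\item For an arbitrary monotone submodular objective and the exact budget, a factor $1-1/e-\varepsilon$ on the objective is compatible with the ratio $\widetilde O((n/\gamma^2)^{1/3})$ on the cost (Theorem~\ref{thm:cover}).
\end{enumerate}

\section{SMI and Query Relevance}
\label{sec:relevance}

We begin with the main theorem. Proofs for this section are in Appendix~\ref{app:relevance}.

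\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given $f$ with SMI ratio $\gamma$ and a budget $B\le n$, returns a set $A$ with $|A|=B$ and
\[
f(A)\le O_\varepsilon\!\left(\frac{n^{1/4+\varepsilon}}{\gamma}\right)\min_{|T|=B}f(T).
\]
\end{theorem}

\emph{Thus the condition that supports greedy coverage also improves the attainable relevance and privacy.} The proof compares two estimates. First, conditioning on a random sample of the pool makes the average SMI between a pool instance and any query small. This holds for all submodular functions. Second, the members of a large cheap set $T$ are highly redundant. By~\eqref{eq:ratio}, this redundancy appears in the SMI scores of individual members. Thresholding these scores therefore produces sets in which $T$ is over-represented.

To measure progress, we use the quantity $|U\cap T|/|U|^s$ and raise $s$ from $0$ to $1$. At each $s$ we choose a retrieved set $U$ that further retrieval cannot improve by much. A single-instance query then gives one inequality, and a query made from a small retrieved set gives another. Both involve the unknown marginal cost of an instance after conditioning. That quantity cancels between them and leaves $n^{s(1-s)}\le n^{1/4}$.

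The two kinds of query are counterparts of the ``hair'' and ``backbone'' steps of the log-density method~\cite{bccfv,cdm}. Our use of submodular minimization follows the least expanding sets of~\cite{cdm}; see also~\cite{nka}. Our grouping by marginal cost follows~\cite[Lemma~3.1]{cmv}, with random conditioning in place of deleting frequent elements.

For the lower bound we use the Hypergraph Dense versus Random conjecture~\cite[Conjecture~1.5]{cdm}, assumed for randomized algorithms. We need only the following consequence, shown in~\cite{cdm}. For every $\varepsilon>0$, no polynomial-time algorithm can choose $k$ out of $n$ given sets so that their union is within a factor $n^{1/4-\varepsilon}$ of the smallest possible.

\begin{theorem}\label{thm:lower}
\textup{(a)} Under the Hypergraph Dense versus Random conjecture, \eqref{eq:problem} has no polynomial-time $n^{1/4-\varepsilon}$-approximation for any $\varepsilon>0$. This holds even if $f$ is the conditional gain or the mutual information of a facility location function.

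\textup{(b)} On functions with SMI ratio $\gamma$, no algorithm with polynomially many value queries attains, with constant probability, a ratio below $\lfloor\min(1/\gamma,\sqrt n)\rfloor/(2\lceil\log_2 n\rceil)$.
\end{theorem}

Part (a) translates the hardness result of~\cite{cdm}. Part (b) adapts the hidden-set construction of~\cite{sf}. \emph{Together with Theorem~\ref{thm:main}, it shows that the $\sqrt n$ barrier comes from functions whose SMI is polynomially far from submodular.}

\section{SMI and Query Coverage}
\label{sec:coverage}

We now require coverage as well. Let $L>0$ be an allowance for the cost, and call $T$ \emph{feasible} if $|T|\le B$ and $f(T)\le L$. Proofs for this section are in Appendix~\ref{app:coverage}.

\begin{corollary}\label{cor:three}
Fix $\varepsilon\in(0,1)$. Let $f$ have SMI ratio $\gamma$, and let $w:V\to\mathbb R_{\ge0}$ be relevance scores. In polynomial time we can find a set $A$ with $|A|\le B+|Q|$ such that, for every feasible $T$,
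\[
\sum_{i\in A}w_i\ge(1-\varepsilon)\sum_{i\in T}w_i,\qquad
\delta^Q_{\rm avg}(A)\ge\delta^Q_{\rm avg}(T),\qquad
f(A)\le\left(O_\varepsilon\!\left(\frac{n^{1/4+\varepsilon}}{\gamma}\right)+|Q|\right)L.
\]
\end{corollary}

The scores may be those of GCMI or of the relevance term of FLQMI. If the targeted class can be recognized, its indicator gives a guarantee on $\chi$. \emph{For a small exemplar set, relevance, coverage and privacy can therefore be obtained together with the exponent $1/4$.} The next result allows a large query set, or an objective such as FLVMI that sums over the whole pool.

\begin{theorem}\label{thm:cover}
Let $f$ have SMI ratio $\gamma$. Let $G$ be a monotone submodular function with $G(\emptyset)=0$, given by a value oracle. In time polynomial in $n$ and $1/\varepsilon$ we can find a set $A$ with $|A|\le B$ such that, for every feasible $T$,
\[
G(A)\ge(1-1/e-\varepsilon)\,G(T),\qquad
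f(A)\le O\!\left(\varepsilon^{-1}(n/\gamma^2)^{1/3}\log^3 n\right)L.
\]
\end{theorem}

For constant $\gamma$ this improves the $\widetilde O(\sqrt n)$ bound of~\cite{ib}. It extends the exponent of~\cite{cmv} from explicit set systems to value oracles, and its proof follows their outline.

\section{Discussion}
\label{sec:discussion}

Several questions remain. We do not determine the best exponent in Theorem~\ref{thm:cover}, and our lower bounds do not show that the factors $n^{1/4}$ and $1/\gamma$ must multiply. The running time in Theorem~\ref{thm:main} is a polynomial whose degree grows very quickly with $1/\varepsilon$, so the algorithm is not meant for practice. Finally, we treat the log-determinant conditional gain as a cost, but not log-determinant mutual information, which need not be submodular in $A$.

For selecting a prescribed number of instances, the exponent is now determined under the Dense versus Random conjecture. All functions with submodular SMI, and the regularized log-determinant, can be handled with the exponent $1/4$ that facility location already requires.

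\appendix

\section{Proofs of Query Relevance}
\label{app:relevance}

We first establish the properties of the SMI ratio and the tools used by both algorithms. We then prove Theorems~\ref{thm:main} and~\ref{thm:lower}.

\subsection{The SMI ratio}

\begin{lemma}\label{lem:ratio}
If $f$ has SMI ratio $\gamma$, then~\eqref{eq:ratio} holds for all sets $A,W,R$, disjoint or not. Consequently, every average of functions $f(\cdot\mid R)$ has SMI ratio $\gamma$.
\end{lemma}
\begin{proof}
Removing the members of $R$ from $A$ and $W$ changes neither side, so assume this has been done. Put $C=A\cap W$. Then
\[
I_f(A;W\mid R)=f(C\mid R)+I_f(A\setminus C;W\setminus C\mid R\cup C).
\]
The first term is at most $\sum_{a\in C}f(a\mid R)=\sum_{a\in C}I_f(a;W\mid R)$. To the second term we apply~\eqref{eq:ratio}. For $a\in A\setminus C$, submodularity gives
\[
I_f(a;W\setminus C\mid R\cup C)=f(a\mid R\cup C)-f(a\mid R\cup W)\le I_f(a;W\mid R).
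\]
This proves the first claim. The second follows because~\eqref{eq:ratio} is linear in $f$, and conditioning $f$ only enlarges $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inst}]
Conditional gains are covered by Lemma~\ref{lem:ratio}, and combinations by linearity. For a weighted coverage function, $I_f(A;W\mid R)$ is the weight covered by both $A$ and $W$ but not by $R$. So~\eqref{eq:ratio} with $\gamma=1$ is a union bound. For nonnegative $c_j$, the function $\max_{j\in A}c_j$ is the length of $\bigcup_{j\in A}[0,c_j]$. Hence FLVMI, FLQMI and GCMI are weighted coverage functions of $A$.

Next consider $\psi$ applied to a nonnegative modular function, and let $x,w,r$ be the modular values of $A,W,R$. The conditional mutual information is $\psi(r+x)+\psi(r+w)-\psi(r)-\psi(r+w+x)$. It vanishes at $x=0$ and is concave in $x$, because $\psi'$ is convex. It is therefore subadditive in $x$, which settles COM.

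Finally, let $F(A)=\log\det\Sigma_A$. Every Schur complement of $\Sigma$ is at least $\mathrm{Id}$ and has diagonal entries at most $1+1/\lambda$. In particular, the submodular function $F$ is monotone. Let $\Sigma'$ be the Schur complement obtained by eliminating $R$. Put $M=\Sigma'_{AW}(\Sigma'_W)^{-1}\Sigma'_{WA}\succeq0$ and $N=\Sigma'_A-M\succeq\mathrm{Id}$. Then
\begin{align*}
I_F(A;W\mid R)&=\log\det(\mathrm{Id}+N^{-1/2}MN^{-1/2})\le\tr(N^{-1}M)\le\tr M,\\
I_F(a;W\mid R)&=-\log(1-M_{aa}/\Sigma'_{aa})\ge M_{aa}/(1+1/\lambda).
\end{align*}
Summing over $a\in A$ proves the claim. A bound of the same form for Bayesian A-optimal design appears in~\cite{hfwk}.
\end{proof}

\subsection{Cores, random private sets and ladders}
\label{app:tools}

Here $n\ge2$ is an upper bound on $|V|$ and $\ell=\lceil\log_2n\rceil$. We assume $f(i)\le1$ for all $i\in V$, so $f\le n$.

\paragraph{Cores.}
Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $\tau>0$. We denote by $\core^g_\tau(X)$ a fixed minimizer $C$ of $g(C)-\tau|C|$ over $C\subseteq X$. It can be found in polynomial time~\cite{schrijver}. Comparing $C$ with $C\setminus E$ and with $C\cup Y$ gives
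\begin{align}
g(E\mid C\setminus E)&\le\tau|E| &&\text{for all }E\subseteq C,\label{eq:c1}\\
g(Y)\ge g(Y\mid C)&\ge\tau|Y| &&\text{for all }Y\subseteq X\setminus C.\label{eq:c2}
\end{align}
In particular, $g(C)\le\tau|C|$.

\paragraph{Contexts.}
A \emph{context} is a probability distribution on sets $R\subseteq V$. Its \emph{cost} is $c=\E f(R)$ and its \emph{residual} is $g(S)=\E f(S\mid R)$. We have $g\le f\le c+g$, and $g$ has SMI ratio $\gamma$ by Lemma~\ref{lem:ratio}. The contexts stored by our algorithms are uniform on lists of polynomial length, so their residuals can be evaluated exactly.

\begin{lemma}\label{lem:sample}
Let $1\le\alpha\le n$ and $1/n\le D\le1$. Suppose we are given a context with cost $c$ whose residual is at most $D$ on each instance of a nonempty set $U$. In polynomial time, and with failure probability at most $2^{n+1}e^{-2n^4}$, we can construct a context with cost at most $c+15\ell\alpha$ whose residual $g$ satisfies $g(i)\le2D$ for all $i\in U$ and
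\[
\frac1{|U|}\sum_{i\in U}I_g(i;W)\le\frac{D}{\alpha}\,g(W)+n^{-4}\qquad\text{for all }W\subseteq V.
\]
\end{lemma}
\begin{proof}
Put $\rho=\lceil\alpha/D\rceil\le2\alpha/D$ and $m=7\ell\rho$. Draw $R$ from the given context, and draw $u_1,u_2,\dots$ uniformly from $U$. Draw $J\in\{0,\dots,m\}$ with probabilities $w_j$ proportional to $(1+1/\rho)^j$. All draws are independent. Let $\bar g$ be the residual of the random set $R'=R\cup\{u_1,\dots,u_J\}$. Then $\bar g(i)\le D$ on $U$, and $\E f(R')\le c+mD\le c+14\ell\alpha$.

Fix $W$ and put $a_j=\E f(W\mid R\cup\{u_1,\dots,u_j\})$. We have $a_0\le n$, $w_0\le2^{-7\ell}\le n^{-7}$, and $w_j-w_{j-1}\le w_j/\rho$. Hence
\[
\frac1{|U|}\sum_{i\in U}I_{\bar g}(i;W)=\sum_{j=0}^m w_j(a_j-a_{j+1})
\le w_0a_0+\sum_{j=1}^m(w_j-w_{j-1})a_j\le n^{-6}+\frac{\bar g(W)}\rho.
\]
The new context is uniform on $n^{20}$ independent copies of $R'$. By Hoeffding's inequality and a union bound, except with the stated probability, it reproduces $\E f(S\cup R')$ within $n^{-7}$ for every $S\subseteq V$. The cost then changes by at most $n^{-7}$, residuals by at most $2n^{-7}$, and mutual informations by at most $4n^{-7}$. The claims follow since $2n^{-7}\le D$ and $n^{-6}+6n^{-7}\le n^{-4}$.
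\end{proof}

This lemma is our only use of randomness. It is called polynomially many times, and we assume from now on that every call succeeds.

\paragraph{Ladders.}
Fix $1\le\alpha\le n$ and $1/n\le\sigma<1$. Put $D_r=2^{-r}$, and let $r^*$ be the least $r$ with $D_r\le\sigma$. Thus $1\le r^*\le\ell$. The \emph{ladder} of a set $U$ starts with $U_0=U$ and the context $R=\emptyset$, whose residual is $g_0=f$. For $r=0,\dots,r^*-1$, apply Lemma~\ref{lem:sample} to the current context with the set $U_r$ and the bound $D_r$. Call the new residual $g_{r+1}$, and put
\[
U_{r+1}=\{i\in U_r: g_{r+1}(i)\le D_{r+1}\}.
\]
If $U_r$ is empty, we keep the current context. Every context in the ladder has cost at most $15\ell^2\alpha$.

By \emph{rung} $r<r^*$ we mean the set $U_r$ together with $g=g_{r+1}$ and $D=D_r>\sigma$. It satisfies
\begin{align}
D/2<g(i)&\le2D&&\text{for all }i\in U_r\setminus U_{r+1},\label{eq:steady}\\
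\frac1{|U|}\sum_{i\in U_r}I_g(i;W)&\le\frac D\alpha\,g(W)+n^{-4}&&\text{for all }W\subseteq V.\label{eq:degree}
\end{align}

\begin{lemma}[A single-instance query]\label{lem:single}
Consider rung $r$ of the ladder of $U$. Let $T'\subseteq U_r\setminus U_{r+1}$ be nonempty with $f(T')\le1$. For $j\in T'$, define $\phi(i)=I_g(i;j)/(2D)$ on $U_r$ and $\phi(i)=0$ elsewhere. Then $0\le\phi\le1$, and for some choice of $j$,
\[
\frac1{|T'|}\sum_{i\in T'}\phi(i)\ge\frac{\gamma D}{40},\qquad
\frac1{|U|}\sum_{i\in V}\phi(i)\le\frac{2D}\alpha.
\]
\end{lemma}
\begin{proof}
We have $I_g(i;j)\le g(j)\le2D$. The second inequality holds for every $j$ by~\eqref{eq:degree}, since $n^{-4}\le2D^2/\alpha$.

For the first, let $a=\lceil4/D\rceil\le5/D$, and draw $u_1,\dots,u_a,j$ independently and uniformly from $T'$. Along this sequence, the expected marginal values of $g$ are nonincreasing and sum to at most $g(T')\le1$. So $\E\,g(j\mid\{u_1,\dots,u_a\})\le D/4$. By~\eqref{eq:steady}, $\E\,I_g(\{u_1,\dots,u_a\};j)\ge D/4$. Lemma~\ref{lem:ratio} now gives
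\[
\E\,I_g(u_1;j)\ge\frac{\gamma D}{4a}\ge\frac{\gamma D^2}{20}.
\]
Some $j$ attains at least this average.
\end{proof}

\subsection{The algorithm for Theorem~\ref{thm:main}}

Fix an integer $K\ge3$ with $5/K<\varepsilon$, and put
\[
\nu=1/K,\qquad\alpha=n^{1/4+5\nu}/\gamma,\qquad h_{\max}=2K^K.
\]
Pools of bounded size can be handled by enumeration. We therefore assume that $n$ is large in terms of $K$, and in particular that
\begin{equation}\label{eq:large}
(8\ell)^K\le n^\nu.
\end{equation}
The theorem follows by repeating one step.

\begin{proposition}\label{prop:step}
Suppose that $|V|\le n$, that $f(i)\le1$ for all $i\in V$, and that some $T\subseteq V$ has $|T|=t\ge1$ and $f(T)\le1$. Given $t$, we can find in polynomial time a set $S$ with $1\le|S|\le t$ and $f(S)\le17\ell^2\alpha|S|/t$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:step}]
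Let $\mathrm{OPT}$ be the optimal value. If $\mathrm{OPT}=0$, take $B$ instances of value zero. Otherwise, one of the numbers $L=2^jf(i)$, with $i\in V$ and $0\le j\le\ell$, lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. We try all positive candidates and keep the best result.

For the correct $L$, delete the instances with $f(i)>L$ and divide $f$ by $L$. While $t>0$ instances are still needed, apply Proposition~\ref{prop:step} to the unselected instances and select $S$. At least $t$ members of the optimal set are unselected, so the hypothesis holds each time. The fractions $|S|/t$ sum to at most $1+\ln B$. By subadditivity, the selected set has value at most $34\ell^2\alpha(1+\ln B)\,\mathrm{OPT}$ on the original scale. This is $O_\varepsilon(n^{1/4+\varepsilon}/\gamma)\,\mathrm{OPT}$.
\end{proof}

We turn to Proposition~\ref{prop:step}. If $\alpha\ge t$, any single instance will do. So assume $\alpha<t$, and build all ladders with the parameters $\alpha$ and
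\[
\sigma=\alpha/t.
\]
Call a set \emph{small} if it has fewer than $t$ members. Since $t>\alpha\ge1$, singletons are small.

The algorithm builds lists of sets $\Lcal_0\subseteq\Lcal_1\subseteq\dots\subseteq\Lcal_{h_{\max}}$. The list $\Lcal_0$ consists of $V$ and all singletons. Each nonempty set receives one ladder, when it first appears. To form $\Lcal_{h+1}$, we add the following sets for every nonempty $U\in\Lcal_h$ and every rung $(U_r,g,D)$ of its ladder:
\begin{enumerate}
\item the sets $\core^f_\sigma(U)$ and $U_{r^*}$;
\item the sets $\core^g_{2^m\sigma}(X)$, for $X\in\Lcal_h$ and $0\le m\le\ell+1$;
\item the retrieved sets $\{i\in U_r:I_g(i;W)\ge\theta\}$, for $W\in\Lcal_h$ and $\theta>0$;
\item the unions of all initial segments of the sets $\core^g_\sigma(X)$, where $X$ runs through the small sets of $\Lcal_h$ in a fixed order.
\end{enumerate}
For each $W$, item 3 gives at most $n+1$ different sets. Hence $|\Lcal_{h+1}|\le n^{O(1)}|\Lcal_h|^2$, and the construction takes polynomial time for fixed $K$. Finally, we truncate every nonempty set in $\Lcal_{h_{\max}}$ that has more than $t$ members to exactly $t$ members, arbitrarily. Among the resulting nonempty sets, we return one that minimizes $f(S)/|S|$.

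\subsection{Analysis of the algorithm}

Suppose, for a contradiction, that the algorithm fails:
\begin{equation}\label{eq:fail}
f(S)>17\ell^2\sigma|S|\quad\text{for every nonempty set $S$ considered in the final step.}
\end{equation}

\begin{lemma}\label{lem:small}
Assume~\eqref{eq:fail}. Let $h\le h_{\max}-2$, let $U\in\Lcal_h$ be nonempty, and let $g$ be the residual of a rung of its ladder. Let $Z$ be the union of the sets $\core^g_\sigma(X)$ over all small $X\in\Lcal_h$. Then $|U_{r^*}\cap T|\le1/\sigma$ and $|Z\cap T|\le1/\sigma$.
\end{lemma}
\begin{proof}
We first show that both sets are small. Any $t$ members of $U_{r^*}$ have $f$-value at most $15\ell^2\alpha+\sigma t\le17\ell^2\sigma t$. So~\eqref{eq:fail} forces $|U_{r^*}|<t$.

Next, add the cores that make up $Z$ one at a time. By~\eqref{eq:c1} and submodularity, each core increases $g$ by at most $\sigma$ per new member. It has fewer than $t$ members. If $|Z|\ge t$, some partial union therefore has size in $[t,2t)$ and $f$-value at most $15\ell^2\alpha+2\sigma t\le17\ell^2\sigma t$. This contradicts~\eqref{eq:fail}.

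Now let $X$ be either $U_{r^*}$ or $Z$, and suppose it is nonempty. It lies in $\Lcal_{h+1}$, so $C=\core^f_\sigma(X)$ lies in $\Lcal_{h+2}$. The set $C$ is small and $f(C)\le\sigma|C|$, so $C=\emptyset$ by~\eqref{eq:fail}. Then~\eqref{eq:c2} gives $\sigma|X\cap T|\le f(X\cap T)\le1$.
\end{proof}

Let $0\le s<1$ and $\emptyset\ne T_U\subseteq U\cap T$. We call the pair $(U,T_U)$ \emph{$(s,h)$-stable} if
\[
\frac{|W\cap T_U|}{|T_U|}\le n^\nu\left(\frac{|W|}{|U|}\right)^s\qquad\text{for all nonempty }W\in\Lcal_h.
\]
Suppose that $\phi:V\to[0,1]$ has all its sets $\{\phi\ge\theta\}$, $0<\theta\le1$, in $\Lcal_h$. Integrating over $\theta$ and using the concavity of $x^s$, we obtain for a stable pair
\begin{equation}\label{eq:holder}
\frac1{|T_U|}\sum_{i\in T_U}\phi(i)\le n^\nu\left(\frac1{|U|}\sum_{i\in V}\phi(i)\right)^s.
\end{equation}
The next lemma is the main step. It finds a large part of $T_U$ that is not concentrated in any small listed set.

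\begin{lemma}\label{lem:key}
Assume~\eqref{eq:fail}. Let $h\le h_{\max}-2$ and $U\in\Lcal_h$. Let $(U,T_U)$ be $(s,h+2)$-stable with $\sigma|T_U|\ge32\ell$. Then $t\ge n^s$, and there is a set $T''\subseteq T_U$ with $|T''|\ge|T_U|/(8\ell)$ such that
\begin{equation}\label{eq:key}
|X\cap T''|\le n^{-3\nu}\,t\,(|X|/n)^s\qquad\text{for every nonempty small }X\in\Lcal_h.
\end{equation}
\end{lemma}
\begin{proof}
Put $\Gamma=n^{2\nu}/\gamma$, so that $\alpha=\Gamma n^{1/4+3\nu}$.

\emph{Step 1: a single-instance query.}
By Lemma~\ref{lem:small}, at least half of $T_U$ lies outside $U_{r^*}$. So there is a rung $(U_r,g,D)$ for which $T'=T_U\cap(U_r\setminus U_{r+1})$ has $|T'|\ge|T_U|/(2\ell)$. Apply~\eqref{eq:holder} to the function of Lemma~\ref{lem:single}, whose level sets are listed by item 3. This gives $\gamma D/(80\ell)\le n^\nu(2D/\alpha)^s$. By~\eqref{eq:large},
\begin{equation}\label{eq:first}
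\alpha^sD^{1-s}\le\Gamma.
\end{equation}
Since $D>\alpha/t$, it follows that $t^{1-s}\ge\alpha/\Gamma\ge n^{1/4}\ge n^{s(1-s)}$. Hence $t\ge n^s$.

\emph{Step 2: a robustly redundant subset.}
Take $Z$ from Lemma~\ref{lem:small} for this $g$, and put $T^\circ=T'\setminus Z$. Since $|T'|\ge16/\sigma$, we have $|T^\circ|\ge|T'|/2\ge8/\sigma$. Let
\[
p=\frac8{\sigma|T^\circ|}\le1.
\]
Let $\mathbf S$ contain each instance independently with probability $p$, and put $\hat g(Y)=\E\,g(Y\cap\mathbf S)$. This function is monotone submodular and at most $f$. Define
\[
T''=\core^{\hat g}_{p\sigma/4}(T^\circ),\qquad\mathbf R=T''\cap\mathbf S.
\]
These sets are used only in the analysis. As $p\sigma/4=2/|T^\circ|$ and $f(T^\circ)\le1$, property~\eqref{eq:c2} gives $|T''|\ge|T^\circ|/2\ge|T_U|/(8\ell)$.

Property~\eqref{eq:c1} says that $\E\,g(\mathbf R\mid\mathbf R\setminus E)\le p\sigma|E|/4$ for all $E\subseteq T''$. For $E=\{j\}$, the left side equals $p\,\E\,g(j\mid\mathbf R\setminus j)$. Hence $\E\,g(j\mid\mathbf R)\le\sigma/4$ for all $j\in T''$. By monotonicity, $g(Y\mid\mathbf R\setminus E)\le g(Y\mid\mathbf R)+g(\mathbf R\mid\mathbf R\setminus E)$. Therefore
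\begin{equation}\label{eq:robust}
\E\,g(Y\mid\mathbf R\setminus E)\le\frac\sigma4\,(|Y|+p|E|)\qquad\text{for all }Y,E\subseteq T''.
\end{equation}

\emph{Step 3: a query made from a small set.}
Let $X\in\Lcal_h$ be small with $X\cap T''\ne\emptyset$, and put $C_m=\core^g_{2^m\sigma}(X)$. The set $C_0$ lies in $Z$, so it misses $T''$. Also $C_{\ell+1}=X$ by~\eqref{eq:c2}, because $2^{\ell+1}\sigma\ge2>g(i)$ for every $i$. So for some $0\le m\le\ell$, the set $Y=T''\cap(C_{m+1}\setminus C_m)$ has
\[
|Y|\ge|X\cap T''|/(\ell+1).
\]
Put $\tau=2^m\sigma$ and $W=C_{m+1}\in\Lcal_{h+1}$. By~\eqref{eq:c1} and~\eqref{eq:c2},
\[
Y\subseteq W,\qquad g(W)\le2\tau|X|,\qquad g(Y)\ge\tau|Y|.
\]
Define $\phi(i)=\min(1,I_g(i;W)/\tau)$ on $U_r$ and $\phi(i)=0$ elsewhere. Its level sets lie in $\Lcal_{h+2}$. By~\eqref{eq:degree}, and since $\tau D\ge\sigma^2\ge\alpha n^{-4}$,
\begin{equation}\label{eq:upper}
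\frac1{|U|}\sum_{i\in V}\phi(i)\le\frac{3D|X|}\alpha.
\end{equation}

For a lower bound on $T''$, let $E=\{i\in T'':\phi(i)=1\}$. By~\eqref{eq:robust} and $\sigma\le\tau$,
\[
\E\,I_g(\mathbf R\setminus E;Y)=g(Y)-\E\,g(Y\mid\mathbf R\setminus E)\ge\tfrac34\tau|Y|-\tfrac14p\tau|E|.
\]
By Lemma~\ref{lem:ratio} and $Y\subseteq W$,
\[
\E\,I_g(\mathbf R\setminus E;Y)\le\frac p\gamma\sum_{i\in T''\setminus E}I_g(i;W)=\frac{p\tau}\gamma\sum_{i\in T''\setminus E}\phi(i).
\]
Together these give
\[
\sum_{i\in T''}\phi(i)\ge\frac{3\gamma|Y|}{4p}=\frac3{32}\gamma\sigma|T^\circ||Y|\ge\frac{\gamma\sigma\,|T_U|\,|X\cap T''|}{86\ell^2},
\]
where we used $|T^\circ|\ge|T_U|/(4\ell)$. Insert this bound and~\eqref{eq:upper} into~\eqref{eq:holder}. Since $258\ell^2\le n^\nu$ by~\eqref{eq:large}, we obtain
\begin{equation}\label{eq:second}
\sigma|X\cap T''|\le\Gamma\,(D|X|/\alpha)^s.
\end{equation}

\emph{Step 4: eliminating $D$.}
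Inequality~\eqref{eq:second} reads $|X\cap T''|\le\Theta\,t(|X|/n)^s$, where $\Theta=\Gamma n^sD^s\alpha^{-1-s}$. By~\eqref{eq:first},
\[
\Theta^{1-s}=\Gamma^{1-s}n^{s(1-s)}\,\frac{(\alpha^sD^{1-s})^s}{\alpha}\le\frac{\Gamma n^{s(1-s)}}\alpha\le n^{-3\nu}.
\]
As $0<1-s\le1$, this implies $\Theta\le n^{-3\nu}$ and proves~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Assume~\eqref{eq:fail}, and put $d_j=2K^{K-j}$. For $j=0,\dots,K-1$ we construct an index $h_j$ with $h_j+d_j\le h_{\max}$, a set $U^{(j)}\in\Lcal_{h_j}$, and a set $T^{(j)}$. The pair $(U^{(j)},T^{(j)})$ will be $(j\nu,h_j+d_j)$-stable and will satisfy
\begin{equation}\label{eq:inv}
\sigma|T^{(j)}|\ge32\ell,\qquad|T^{(j)}|\ge(8\ell)^{-j}\,t\,(|U^{(j)}|/n)^{j\nu}.
\end{equation}
For $j=0$, take $h_0=0$ and the pair $(V,T)$. Stability is trivial for $s=0$, and $\sigma t=\alpha\ge32\ell$.

Given stage $j$, put $s=j\nu$ and $s'=s+\nu$. Apply Lemma~\ref{lem:key} with $h=h_j+d_j-2\ge h_j$. It gives $t\ge n^s$ and a nonempty set $T''$ with
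\begin{equation}\label{eq:smallpot}
\frac{|X\cap T''|}{|X|^{s'}}\le n^{-2\nu}\frac t{n^{s'}}\qquad\text{for all nonempty small }X\in\Lcal_{h_j+d_j-2}.
\end{equation}
If $j=K-1$, then $s'=1$. Taking $X$ to be a singleton of $T''$ gives $1\le n^{-2\nu}t/n<1$, which is the desired contradiction.

If $j<K-1$, we construct the next stage. Let $\Phi(h)$ be the maximum of $|W\cap T''|/|W|^{s'}$ over nonempty $W\in\Lcal_h$. This quantity is nondecreasing in $h$ and lies in $[1,n]$. So some $m\in\{0,\dots,K-1\}$ satisfies
\[
\Phi(h_j+(m+1)d_{j+1})\le n^\nu\,\Phi(h_j+md_{j+1}).
\]
Put $h_{j+1}=h_j+md_{j+1}$. Let $U^{(j+1)}$ attain $\Phi(h_{j+1})$, and let $T^{(j+1)}=U^{(j+1)}\cap T''$. The last display shows that this pair is $(s',h_{j+1}+d_{j+1})$-stable. Moreover $h_{j+1}+d_{j+1}\le h_j+d_j$, and in particular $h_{j+1}\le h_j+d_j-2$.

The set $U^{(j)}$ is a candidate in the maximum, so
\[
\Phi(h_{j+1})\ge\frac{|T''|}{|U^{(j)}|^{s'}}\ge(8\ell)^{-j-1}\frac t{n^{s'}}\ge n^{-\nu}\frac t{n^{s'}}.
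\]
This proves the second part of~\eqref{eq:inv}. Comparing with~\eqref{eq:smallpot}, it also shows that $U^{(j+1)}$ is not small. Hence $|U^{(j+1)}|\ge t\ge n^s$, and
\[
\sigma|T^{(j+1)}|\ge\alpha n^{-\nu}(t/n)^{s'}\ge\alpha n^{-\nu-(1-s)s'}\ge\alpha n^{-1/4-2\nu}\ge n^{3\nu}\ge32\ell.
\]
This completes the induction, so~\eqref{eq:fail} is impossible.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Given $n$ sets, take them as the pool. For each element $i$ of their universe, let $s_{ij}=1$ if $i$ belongs to the set $j$, and $s_{ij}=0$ otherwise. Add a query with similarity $0$ to every element and a private instance with similarity $1$ to every element. For $F(A)=\sum_i\max_{j\in A}s_{ij}$, both $H_F(A\mid Q)$ and $I_F(A;P)$ equal the size of the union of $A$. The claim is now the cited result of~\cite{cdm}.

(b) Let $B=\lfloor\min(1/\gamma,\sqrt n)\rfloor$. We may assume $B>2\ell$. Put $\Delta_j=(B-j)_+$ and $\varphi(x)=\sum_{j=0}^{x-1}\Delta_j$. For any matroid rank function $\mathrm{rk}$, the function $f=\varphi\circ\mathrm{rk}$ is monotone submodular.

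We check that $f$ has SMI ratio $1/B\ge\gamma$. Let $r=\mathrm{rk}(R)$ and $w=\mathrm{rk}(W\mid R)$. If $I_f(A;W\mid R)>0$, then some $a\in A$ has $\mathrm{rk}(a\mid R)=1$. For this $a$,
\[
I_f(a;W\mid R)\ge\Delta_r-\Delta_{r+w}=\min(w,\Delta_r).
\]
On the other hand, $I_f(A;W\mid R)\le f(W\mid R)\le B\min(w,\Delta_r)$. This gives~\eqref{eq:ratio}.

Let $T$ be a uniformly random set of size $B$, and define
\[
f_0(S)=\varphi(|S|),\qquad f_T(S)=\varphi\big(\min(|S\cap T|,\ell)+|S\setminus T|\big).
\]
For each $S$, fix a subset $S'$ of size $\min(|S|,B)$. If $f_T(S)\ne f_0(S)$, then $|S'\cap T|>\ell$. This event has probability at most
\[
\binom B{\ell+1}(B/n)^{\ell+1}\le\frac1{(\ell+1)!}=n^{-\omega(1)}.
\]
Take a union bound over the queries and the output of the algorithm when it is run on $f_0$. With probability $1-o(1)$ it behaves identically on $f_T$ and returns a set of value $\varphi(B)\ge B^2/2$. But $f_T(T)=\varphi(\ell)\le B\ell$.
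\end{proof}

\section{Proofs of Query Coverage}
\label{app:coverage}

In both proofs we delete the instances with $f(i)>L$, which belong to no feasible set. We then scale $f$ so that $L=1$.

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Let $T$ be a feasible set of largest total score, and let $w_{\max}$ be the largest remaining score. Singletons are feasible, so $T$ has score at least $w_{\max}$. Ignore the scores that are at most $\varepsilon w_{\max}/(2n)$. Split the other instances into $O_\varepsilon(\log n)$ classes, within each of which scores differ by a factor of at most $1+\varepsilon/2$.

Let $\Lambda=O_\varepsilon(n^{1/4+\varepsilon/2}/\gamma)$ be the ratio in Theorem~\ref{thm:main} for the parameter $\varepsilon/2$. In each class, run that algorithm for every budget, repeating it to make failure negligible. Keep the largest output of cost at most $\Lambda$. It has at least as many members as $T$ has in that class. From the union of the kept sets, select the $B$ instances of highest score, or all of them if there are fewer. Their total score is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$ times that of $T$. Their cost is $O_\varepsilon(\Lambda\log n)$.

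Finally, add for each query its most similar remaining instance. This costs at most $|Q|$, and every query is then covered at least as well as by any feasible set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $T$ maximize $G$ among feasible sets, and put $\alpha=(n/\gamma^2)^{1/3}$. If $\alpha>n$, the greedy algorithm~\cite{nwf} suffices, because $f\le n$. Otherwise, build the ladder of $U=V$ with the parameters $\alpha$ and $\sigma=1/n$.

\emph{Bundles.}
We define polynomially many \emph{bundles} $C$, each with a price $\pi(C)$. Every singleton is a bundle, with price $D_r$ for the last $r\le r^*$ such that it lies in $U_r$. The other bundles are the sets $\core^f_{2/m}(X)$, where $1\le m\le n$ and $X=\{i\in U_r:I_{g_{r+1}}(i;j)\ge\theta\}$ for some $r<r^*$, $j\in V$ and $\theta>0$. Their price is their $f$-value. The contexts of the ladder have total cost at most $15\ell^3\alpha$. So any union of bundles has $f$-value at most $15\ell^3\alpha$ plus the total price.

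We claim that for every nonempty $T_0\subseteq T$, some bundle $C$ meets $T_0$ and satisfies
\begin{equation}\label{eq:bundle}
\frac{\pi(C)}{|C\cap T_0|}\le\frac{O(\ell^2\alpha)}{|T_0|}.
\end{equation}
Choose $T'\subseteq T_0$ with $|T'|\ge|T_0|/(\ell+1)$ whose members all have the same singleton price $D=D_r$. If $D\le\alpha/|T_0|$, a singleton works. This includes the case $r=r^*$.

Otherwise take $\phi$ from Lemma~\ref{lem:single}, and put $X_\theta=\{\phi\ge\theta\}$ and $m_\theta=|X_\theta\cap T'|$. By that lemma and Cauchy--Schwarz,
\[
\int_0^1m_\theta^2\,d\theta\ge\left(\frac{\gamma D|T'|}{40}\right)^2,\qquad\int_0^1|X_\theta|\,d\theta\le\frac{2nD}\alpha.
\]
So some $\theta$ has $m_\theta\ge1$ and
\[
\frac{|X_\theta|}{m_\theta^2}\le\frac{3200\,n}{\alpha\gamma^2D|T'|^2}\le\frac{O(\ell^2)\,n}{\alpha^2\gamma^2|T_0|}=\frac{O(\ell^2\alpha)}{|T_0|}.
\]
The bundle $\core^f_{2/m_\theta}(X_\theta)$ has price at most $2|X_\theta|/m_\theta$ by~\eqref{eq:c1}. It contains at least $m_\theta/2$ members of $T'$ by~\eqref{eq:c2}. This proves~\eqref{eq:bundle}. Applying the claim repeatedly to the uncovered part of $T$, we see that $T$ is covered by bundles of total price at most an explicit $M=O(\ell^3\alpha)$.

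\emph{Selection.}
We adapt the decreasing-threshold method of~\cite{bv}. Assume $G(T)>0$, and guess $v\in[(1-\varepsilon)G(T),G(T)]$. Polynomially many guesses suffice, since $G(T)$ is within a factor $n$ of the largest singleton value. Put $G'=\min(G,v)$ and start from $A=\emptyset$.

Make one pass over the bundles for each threshold $\theta=v,(1-\varepsilon)v,\dots$, ending with the first threshold that is at most $\varepsilon v/B$. When visiting a bundle $C$, scan its members and add each one whose current marginal value under $G'$ is at least $\theta$. If the total gain from this visit is less than $\varepsilon v\,\pi(C)/M$, undo these additions.

The total gain is at most $v$, so the visits that are kept have total price at most $M/\varepsilon$. Hence $f(A)=O(\ell^3\alpha/\varepsilon)$, whether or not the guess is correct.

From the end of a visit to $C$ onward, every $Y\subseteq C$ satisfies $G'(Y\mid A)\le\theta|Y|+\varepsilon v\,\pi(C)/M$. Indeed, the first term bounds this value before any undoing, and the second bounds the gain that is undone. Partition $T$ among the bundles of its cover and sum. After the pass with threshold $\theta$, we get
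\[
v-G'(A)\le G'(T\mid A)\le\theta B+\varepsilon v.
\]
So each instance that is kept in the next pass gains at least
\[
\frac{1-\varepsilon}B\,\big((1-\varepsilon)v-G'(A)\big),
\]
where $A$ is the set just before its addition. The same bound holds in the first pass, where $\theta=v$.

If at least $B$ instances are kept, return the first $B$. Their value is at least $(1-e^{-(1-\varepsilon)})(1-\varepsilon)v$. Otherwise return all of them, whose value after the last pass is at least $(1-2\varepsilon)v$. Taking the best result over all guesses, and rescaling $\varepsilon$ by a constant, completes the proof.
\end{proof}

\end{document}
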